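# BootSplit: Exact Forest Training in Square-Root Time per Split

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest fits many trees to resamples of one dataset, and standard training spends at least linear time on each tree. We show that this cost can be avoided without changing the model. Our node-splitting subroutine, BootSplit, reveals the bootstrap sample only as needed. With high probability it returns exactly the split that exhaustive search would return on that sample.

For a fixed number of features, and polylogarithmic depth and number of classes, a node with $n$ points is split in time $\tilde O(\sqrt n)$ after near-linear preprocessing shared by all trees. A forest of $B$ trees with $L$ leaves each is thus trained on $N$ points in time $\tilde O(N+B\sqrt{NL})$ rather than $\tilde O(BN)$. The guarantee holds for every dataset and uses no histograms. It needs no assumption on the gaps between splits, because we prove that the bootstrap supplies the separation a bandit search needs. It extends to regression, with an added cost linear in the number of distinct targets.

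Under the Strong Exponential Time Hypothesis, the exponent $1/2$ is optimal. Under the same hypothesis, the exponent for splitting a given box without resampling is $1$.

## 1 Introduction

Breiman's Random Forest (RF) [4] averages decision trees, each grown greedily on its own bootstrap sample. At each node, a tree draws some features and selects the feature and threshold that most reduce label impurity. Exhaustive search takes time at least linear in the size of the node. Even drawing the bootstrap samples for $B$ trees takes time $\Omega(BN)$.

Tiwari et al. [20] observed that choosing a split is a best-arm identification problem. Their algorithm, MABSplit, samples points until confidence intervals separate the best candidate from the others. Its cost is logarithmic in the node size when the thresholds come from a small histogram and the impurity gaps are large. When the gaps are small, its bound is linear. For the original, unbinned forest the gaps are always small, since neighboring thresholds of a continuous feature move only one point.

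This leaves a basic question open. Can the unmodified forest be trained in sublinear time per tree on arbitrary data, and if so, at what cost?

We answer this question for any fixed number of features. Our starting point is that a tree in a forest is a random object. A training algorithm must produce it with the right distribution, but need not write down the bootstrap sample behind it. BootSplit treats each interval of thresholds as an arm and reveals only the bootstrap totals that it needs. We prove three things.

1. On every dataset, polylogarithmically many revealed thresholds per feature identify the exact best split. A split then takes time $\tilde O(\sqrt n)$ (Theorem 1).
2. Under the Strong Exponential Time Hypothesis (SETH), the exponent $1/2$ cannot be lowered, even for two classes and constant depth (Theorem 3).
3. The speedup is due to resampling. Under SETH, finding the best split in a given box of the *original* data requires time $N^{1-o(1)}$ (Theorem 4).

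Bagging was introduced to reduce variance. These results show that it also makes split selection quadratically cheaper in the worst case.

### 1.1 Related work

**Faster split selection:** Hoeffding trees [6] and MABSplit [20] sample adaptively, and need a gap to identify the exact winner quickly. FastForest [22] restricts the points, features and thresholds examined, which changes the model. The recent lightRF [18] searches over thresholds by gradient steps. Its guarantee is consistency under a single-change-point model, and it computes prefix sums over each node. Ta and Vu [19] give nearly tight space bounds for additively approximate splits in streams.

CLOUDS [1] prunes whole intervals of thresholds, and BOAT [9] does so exactly by using concavity of the impurity. We use this idea too. Both methods scan the data. We know of no earlier method that reproduces unbinned RF in $o(N)$ time per tree on all datasets.

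**Faster resampling:** The bag of little bootstraps [14] replaces the bootstrap with a cheaper scheme that is justified asymptotically. Bootstrap inference for quantiles can avoid resampling altogether [17]. Generating a large random object on demand by recursive binomial splitting is a standard technique [10], which we adopt.

**Optimistic search:** Our search rule is optimistic optimization [16]. The closest analysis is that of Grill, Valko and Munos [11], who approximately maximize a Brownian motion with $O(\log^2(1/\varepsilon))$ expected evaluations. Their proof uses the Brownian meander. Our walk is discrete and vector-valued, has an adversarial drift, and lives in a node selected by the same randomness, so it needs a different argument. The principle that noise separates the best solution from its competitors is familiar from smoothed analysis [2].

**Lower bounds:** Our reductions follow the split-and-list pattern of Williams [21]. Jin and Xu [13] prove related hardness results for multidimensional range queries. The added difficulty here is that the forest chooses its own queries.

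## 2 Preliminaries

The dataset is $\{(\mathbf x_i,y_i)\}_{i=1}^N$, with $N\ge2$ and $M$ ordered features. We replace feature values by their ranks, preserving ties. Thresholds range over $\{1,\dots,T\}$, where $T$ is the least power of two with $T\ge N$. A *box* is a product of $M$ intervals, and we identify it with the set of data points inside it.

Each tree has bootstrap weights $w$, where $w_i$ counts the occurrences of $i$ in $N$ uniform draws with replacement. Each node is a box $Q$. We write $n=|Q|$, counting points of weight zero. We treat two tasks together by giving each point a vector $v_i\in\mathbb Z^p$.

* **Classification.** There are $K$ classes, $p=K$, and $v_i=e_{y_i}$. The impurity $I$ is any concave function on the simplex, such as Gini impurity or entropy. For $z\ge0$, put $\Phi(z)=-\|z\|_1 I(z/\|z\|_1)$. Set $Y=1$.
* **Regression.** The targets are integers in $[0,Y]$, with $Y\ge 1$, and take $K$ distinct values. The impurity is mean squared error, $p=2$, and $v_i=(1,y_i)$. For $0\le z_2\le Yz_1$, put $\Phi(z)=z_2^2/z_1$.

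Set $\Phi(0)=0$, and set $\Phi=+\infty$ outside the stated cone. In both cases $\Phi$ is convex. For a node $Q$ and a feature $f$, define
$$
X(t)=\sum_{i\in Q:\ x_{if}\le t}w_iv_i,\qquad W=X(T),\qquad G(z)=\Phi(z)+\Phi(W-z).
$$
Minimizing the weighted impurity of the two children is equivalent to maximizing $G(X(t))$. The function $G$ is convex.

At each node, RF draws a set $\mathcal F$ of $m$ features. It finds the smallest maximizing threshold for each and keeps the best feature. It splits only if the impurity strictly decreases. Any further stopping rule based on the depth, $W$, or the best gain is allowed. Leaf predictions are functions of $W$.

We count an arithmetic operation or a binomial draw [5] as one step, and an evaluation of $I$ as $O(p)$ steps. For an error probability $\delta\in(0,1)$, let
$$
\lambda=\left\lceil c_0\big((M+p)\log(2NY)+\log(1/\delta)\big)\right\rceil,
$$
where $c_0$ is a sufficiently large absolute constant. The notation $\tilde O$ treats $M$ as fixed and hides factors polylogarithmic in $N$, $B$, $Y$ and $1/\delta$.

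## 3 BootSplit

**Preprocessing.** Number the points in nondecreasing order of label. A *slice* is the intersection of a box with a range of indices. We build one $(M+1)$-dimensional range tree [3] in time $N\lambda^{O(M)}$. For any slice $A$, it returns $|A|$ and $v(A)=\sum_{i\in A}v_i$ in time $\lambda^{O(M)}$. It contains no bootstrap weights and is shared by all trees.

**Revealing the bootstrap.** Each node stores a partition of its points into nonempty *cells*, together with the total weight of each cell. A cell consists of the points of one label in some box. At the root there are $K$ cells, and their totals are drawn from the corresponding multinomial distribution.

To *reveal* $X(t)$ for feature $f$, we cut every cell $A$ that has points on both sides of $t$. If $A$ has total weight $\omega$, its left part $A'$ receives a $\mathrm{Binomial}(\omega,|A'|/|A|)$ share, and its right part receives the rest. Summing over the cells on the left gives $X(t)$.

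**Searching.** Section 3.1 defines an upper confidence bound $U(J)$ for each interval $J=(l,r]$ of thresholds. The algorithm always refines the most promising interval.

> **Algorithm 1: BootSplit$(Q,\mathcal F)$**
>
> For each $f\in\mathcal F$:
>
> 1. Set $\mathcal J\leftarrow\{(0,T]\}$. The values $X(0)=0$ and $X(T)=W$ are known.
> 2. Select the $J\in\mathcal J$ with the largest $U(J)$, taking the leftmost in a tie.
> 3. If $J$ is a single threshold, call it $t_f$ and move to the next feature.
> 4. Otherwise, reveal $X$ at the midpoint of $J$, replace $J$ by its two halves, and return to step 2.
>
> Return the pair $(f,t_f)$ with the largest score.

The chosen threshold has been revealed, so every cell lies in one child. The children inherit these cells, and no individual points need to be routed.

### 3.1 Confidence bounds for intervals of thresholds

For a single threshold $t$, put $U(\{t\})=G(X(t))$. For an interval $J=(l,r]$, let $Q_J=\{i\in Q:l<x_{if}\le r\}$. We partition $Q_J$ into nonempty slices called *groups*, each with a *width* $\sigma\in\{2,4,8,\dots\}$.

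* In classification, each class present in $Q_J$ is a group. Its width is chosen so that its size lies in $[\sigma^2/4,\sigma^2)$.
* In regression, list $Q_J$ by index. Number the first $\lceil|Q_J|/2\rceil$ points $1,2,\dots$ from the front, and the others $1,2,\dots$ from the back. In each half, the points whose numbers lie in $[\sigma^2/4,\sigma^2)$ form a group of width $\sigma$.

There are at most $\lambda$ groups, and a group of width $\sigma$ has fewer than $\sigma^2$ points. The vectors of a group's first and last points are its *end vectors*. Every $v_i$ in the group is a convex combination of these two. Define
$$
\mathcal D_J=\{\pm\sigma v:\ v\text{ is an end vector of a group of width }\sigma\},\qquad P_J=\operatorname{conv}(\mathcal D_J\cup\{0\}).
$$
We call the elements of $\mathcal D_J$ *directions*. The polytope $P_J$ describes the scale of the bootstrap noise inside $J$.

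It suffices to follow the unweighted data to the same accuracy. Put $t_1=l+1$. Given $t_a$, let $t_{a+1}$ be the least $t\in J$ for which $Q_{(t_a,t]}$ contains more than $\sigma$ points of some group of width $\sigma$. Stop when there is no such $t$. A group $A$ of width $\sigma$ causes at most $|A|/\sigma\le\sqrt{|A|}$ steps. So there are at most $1+\sqrt{\lambda n}$ of these *checkpoints*. Define
$$
Z_a=X(l)+v(Q_{(l,t_a]}),\qquad U(J)=\max_a\ \max_{d\in\mathcal D_J\cup\{0\}}G(Z_a+3\lambda^2d). \tag{1}
$$
Computing (1) reveals nothing further about $w$.

### 3.2 Algorithmic and implementation details

Groups and checkpoints are found by binary search with slice queries. Hence (1) takes time $\lambda^{O(M)}\sqrt n$.

Many implementations place the threshold midway between consecutive feature values of positive weight. A binary search with $O(\log N)$ additional reveals finds the next such value, so this convention has the same cost.

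For Gini impurity and squared error, all scores are rationals with $O(\lambda)$ bits. Binomial variables can be drawn exactly in polylogarithmic expected time [7]. For these criteria, our $\tilde O$ bounds therefore also hold in expectation on a word RAM, the model used in Section 5.

## 4 Analysis of the Algorithm

**Theorem 1.** *Fix any dataset and any $\delta\in(0,1)$. A tree grown with BootSplit can be coupled with a bootstrap sample $w$ so that, with probability at least $1-\delta$, the following hold at every node.*

1. *Algorithm 1 returns exactly the split that exhaustive search returns on $w$.*
2. *It reveals $O(\lambda^9)$ thresholds per feature.*
3. *If the node has $n$ points and depth $D$, the time spent on it is at most*
$$
\lambda^{O(M)}\Big(\sqrt n+\min\{n,\ K(D+1)^M\}\Big). \tag{2}
$$

**Corollary 2.** *Fix $M$. Suppose that the maximum depth and, in classification, the number of classes are polylogarithmic in $N$. Suppose that each tree has at most $L\le N$ leaves. Then a forest within total variation distance $\delta$ of RF with $B$ trees can be trained in time*
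$$
\tilde O\big(N+B\sqrt{NL}\big)\ \text{ for classification},\qquad \tilde O\big(N+B\sqrt{NL}+BLK\big)\ \text{ for regression}.
$$

Both statements are proved in Appendix A. For example, $\sqrt N$ classification trees of constant depth can be trained in about the time needed to read the data once. The number of features may also grow. If $M=o(\log N/\log\log N)$ and $\lambda$, $K$ and $D$ are polylogarithmic, then (2) is at most $N^{o(1)}\sqrt n$.

The main step is part 2, which replaces the gap assumption. The path $X(t)$ never leaves the convex set on which $G$ is at most the optimal score. An interval is refined only if the path comes close to leaving this set. The resampling noise accumulated over a short run of earlier intervals makes an actual exit about as likely as a near miss. A path that never exits can therefore have only a few near misses, whatever the data are.

The resulting bound has an exponential tail. This lets us take a union bound over all boxes, and so handle the dependence between a node and the weights that selected it.

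## 5 Lower Bounds

We use SETH [12] in its randomized form: for every $\eta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\eta)\nu})$. In this section there are two classes and the impurity is Gini. Squared error selects the same splits on binary targets, so the results also apply to regression.

For constant $M$ and depth, Corollary 2 gives time $\tilde O(N+B\sqrt N)$. The next theorem shows that the exponent is optimal.

**Theorem 3.** *Assume SETH. For all $\varepsilon>0$ and $c\ge1$, there are constants $M$ and $D$ with the following property. No algorithm, given a dataset and $B$, runs in time $O(N^c+BN^{1/2-\varepsilon})$ and outputs a forest within total variation distance $1/3$ of RF with $B$ trees, maximum depth $D$, and $m=\sqrt M$.*

To isolate the role of resampling, consider a *box query*. It specifies a box and a feature, and asks for the best split of that box along that feature.

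**Theorem 4.** *For fixed $M$, a box query on a fresh bootstrap sample can be answered with high probability in time $\tilde O(\sqrt N)$, after $\tilde O(N)$ preprocessing.*

*In contrast, assume SETH. For all $\varepsilon>0$ and $c\ge1$, there is a constant $M$ for which box queries on the dataset itself cannot be answered with bounded error in time $O(N^{1-\varepsilon})$ after $O(N^c)$ preprocessing.*

The proofs are in Appendix B. In the dataset built for Theorem 3, the first splits of a tree are decided by bootstrap noise and select a random partial assignment to a formula. The last split finds its best completion. To be visible above the noise, each point that encodes the formula must be repeated about $\sqrt N$ times. This repetition accounts for the difference between the two exponents.

## 6 Discussions and Conclusions

For a constant number of features and constant depth, the worst-case cost of one more tree in Breiman's classification forest has exponent exactly $1/2$, assuming SETH. The bandit view of Tiwari et al. also turns out to need no gap assumption. Once arms are intervals of thresholds and the randomness is that of the bootstrap, polylogarithmically many reveals suffice on every dataset. The $\sqrt n$ term is spent entirely on examining the unweighted data.

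Our results are asymptotic, and we have not optimized the logarithmic factors or run experiments. Appendix C discusses their limits. The main open questions are whether the dependence on depth in (2) can be removed, and whether regression splits can be found in square-root time when all targets are distinct.

# Appendix

## A Proofs of the Upper Bounds

We use Bernstein's inequality in the following form. A sum of independent $[0,1]$-valued variables with total variance at most $\sigma^2$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2x/3))$. The same bound holds for a Poisson variable of mean $\sigma^2$. In particular, for $\sigma\ge1$ and $\lambda\ge6$,
$$
\Pr(\text{deviation}>\lambda\sigma)\le 2e^{-\lambda}. \tag{3}
$$

### A.1 The confidence bounds

Fix a box and a feature, and let $C\subseteq\mathbb R^p$ be convex. We say that an interval $J$

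* *exits* $C$ if $X(t)\notin C$ for some $t\in J$;
* is *close for* $C$ if $X(t)+5\lambda^2d\notin C$ for some $t\in J$ and $d\in\mathcal D_J$.

**Lemma 5.** *With probability at least $1-\delta/2$ over $w$, the following hold for every box, feature and interval $J$ containing more than one threshold.*

*(a) $U(J)\ge G(X(t))$ for every $t\in J$.*

*(b) Let $C$ be any convex set that $J$ does not exit. If some point $Z_a+3\lambda^2d$ in (1) lies outside $C$, then $J$ is close for $C$.*

*Proof.* Fix $t\in J=(l,r]$ and a group of width $\sigma$ with end vectors $v',v''$. Let $A$ be the part of the group inside $Q_{(l,t]}$. For $i\in A$, write $v_i=\theta_iv'+(1-\theta_i)v''$ with $\theta_i\in[0,1]$.

The sum $\sum_{i\in A}w_i\theta_i$ is a sum of $N$ independent $[0,1]$-valued variables, one for each bootstrap draw. Its mean is $\sum_{i\in A}\theta_i$, and its variance is at most $|A|\le\sigma^2$. The same is true with $1-\theta_i$ in place of $\theta_i$. By (3),
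$$
\sum_{i\in A}(w_i-1)v_i\in2\lambda P_J
$$
except with probability $4e^{-\lambda}$.

There are at most $\lambda(2N)^{O(M)}$ choices of box, feature, interval, threshold and group. We take a union bound and then sum over the at most $\lambda$ groups of $J$. With probability at least $1-\delta/2$, we always have
$$
X(t)-X(l)-v(Q_{(l,t]})\in2\lambda^2P_J. \tag{4}
$$

Let $t_a$ be the last checkpoint with $t_a\le t$. A group of width $\sigma$ has at most $\sigma$ points in $Q_{(t_a,t]}$, so $v(Q_{(t_a,t]})\in\lambda P_J$. Together with (4), this gives $X(t)\in Z_a+3\lambda^2P_J$. Convexity of $G$ now proves (a).

For (b), apply (4) at $t_a$. Since $P_J$ is symmetric, $Z_a+3\lambda^2d\in X(t_a)+5\lambda^2P_J$. If $J$ were not close for $C$, this whole polytope would lie in $C$ by convexity. ∎

### A.2 Changing the weights slightly

In this subsection and the next, the weights are independent $\mathrm{Poisson}(1)$ variables. We regard $w_i$ as a number of units placed at point $i$, and use two random operations on a set $A$ of points.

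* *Adding $h$ units* places each new unit at an independent uniform point of $A$.
* *Deleting $h$ units* removes a uniformly random set of $h$ of the units in $A$. If there are fewer than $h$, the result is a failure symbol $\bot$, which later operations leave unchanged.

**Lemma 6.** *Let $h\ge1$ be an integer and let $|A|\ge64h^2\lambda$. Obtain $w'$ from $w$ by either operation. For every $[0,1]$-valued function $g$, defined also at $\bot$,*
$$
\mathbb E\,g(w')\le e\,\mathbb E\,g(w)+2e^{-\lambda}.
$$

*Proof.* Let $\mu=|A|$, let $\xi\sim\mathrm{Poisson}(\mu)$ be the total weight of $A$, and put $\Delta=2\sqrt{\mu\lambda}$. Then $h\le\Delta\le\mu/4$. Bernstein's inequality gives $\Pr(|\xi-\mu|>\Delta)\le2e^{-\lambda}$.

Let $z$ be an integer with $|z-\mu|\le\Delta$. Given $\xi=z$, the units in $A$ are independent and uniform. Hence the law of $w'$ given $\xi=z$ equals the law of $w$ given $\xi=z\pm h$, where the sign depends on the operation.

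The ratio $\Pr(\xi=z)/\Pr(\xi=z\pm h)$ is a product of $h$ factors $(i/\mu)^{\pm1}$ with $|i-\mu|\le2\Delta\le\mu/2$. Its logarithm is therefore at most $4h\Delta/\mu=8h\sqrt{\lambda/\mu}\le1$. Summing over $z$ proves the lemma. ∎

### A.3 Few intervals are close before the first exit

**Lemma 7.** *Fix a box, a feature, a convex set $C$, and disjoint intervals of thresholds ordered from left to right. Under Poisson weights, with probability at least $1-\lambda2^{-\lambda}$, only $O(\lambda^8)$ intervals are close for $C$ before the first one that exits $C$. If none exits, the bound applies to all the intervals.*

*Proof.* The *type* of a direction records the class or half of its group, the group's width, whether it uses the first or last end vector, and its sign. There are at most $\lambda$ types, and each interval has at most one direction of each type. It suffices to prove the bound $O(\lambda^7)$ for one type, with failure probability $2^{-\lambda}$.

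Fix a type, and let $\sigma$ be its width. Discard the intervals that have no direction of this type, which can only delay the first exit. Call the remaining intervals $J_1,\dots,J_q$, where $q\le2N$.

Put $h=5\lambda^2\sigma$, and let $u_j$ be $5\lambda^2$ times the direction of $J_j$ of this type. The construction of the groups gives the following.

* In classification, $u_j=\pm he_k$ for a fixed class $k$, and $Q_{J_j}$ has at least $\sigma^2/4$ points of class $k$.
* In regression, $u_j=\pm h(1,y^{(j)})$ for some target $y^{(j)}$. The set $Q_{J_j}$ has at least $\sigma^2/4$ points with target at most $y^{(j)}$, and at least $\sigma^2/4$ points with target at least $y^{(j)}$.

Let $E_j$ be the event that $J_j$ exits $C$. Let $E'_j$ be the event that $X(t)+u_j\notin C$ for some $t\in J_j$. Let $\tau$ be the first $j$ for which $E_j$ holds, or $\infty$ if there is none.

Let $\mathcal H_j$ be generated by the weights of the points of $Q$ up to the right end of $J_j$, and let $\mathcal H_0$ be trivial. Both $E_j$ and $E'_j$ belong to $\mathcal H_j$.

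Put $s=25600\lambda^5$, so that $s\sigma^2/4=64(2h)^2\lambda$. For $0\le i<j$, say that $i$ *supports* $j$ if $j-i-1\ge2s$ and, in regression, also
$$
2\alpha-\beta\le y^{(j)}\le2\beta-\alpha. \tag{5}
$$
Here $\alpha$ is the $s$-th smallest and $\beta$ the $s$-th largest of $y^{(i+1)},\dots,y^{(j-1)}$, so $\alpha\le\beta$. Let $\pi(j)$ be the largest $i$ that supports $j$, or $-\infty$ if there is none. These definitions do not depend on $w$.

**Step 1: For each $i\ge 0$, at most $s\lambda$ indices $j>i$ have $\pi(j)<i$.**

Such an index $j$ is not supported by $i$. At most $2s$ indices fail the length condition, which settles classification.

In regression, $\alpha$ is nonincreasing and $\beta$ is nondecreasing as $j$ grows. Suppose that the upper inequality in (5) fails $s$ times, and let $\alpha_0,\beta_0$ be the values at the first of these failures. All $s$ targets exceed $2\beta_0-\alpha_0$. Afterwards we therefore have $\beta\ge2\beta_0-\alpha_0+1$, so $\beta-\alpha+1$ has at least doubled.

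Since $1\le\beta-\alpha+1\le2Y$, the upper inequality fails at most $s(\log_2(2Y)+1)$ times. The lower inequality is symmetric. The total is at most $s\lambda$.

**Step 2: If $i$ supports $j$, then**
$$
\Pr(E'_j\mid\mathcal H_i)\le15\Pr(E_j\mid\mathcal H_i)+15e^{-\lambda}. \tag{6}
$$

We modify weights only in $Q_{J_{i+1}}\cup\dots\cup Q_{J_{j-1}}$. These weights are independent of $\mathcal H_i$. Changing them translates $X(t)$ by the same vector for all $t\in J_j$.

In classification, add or delete $h$ units among the points of class $k$, according to the sign of $u_j$. The translation is exactly $u_j$. So on $E'_j$, the result is $\bot$ or lies in $E_j$. Apply Lemma 6 with $g$ equal to the indicator of $E_j$ and $g(\bot)=1$. This gives (6).

In regression, let $A_{\rm lo}$ be the points in this union with target at most $\alpha$, and $A_{\rm hi}$ those with target at least $\beta$. Each set has at least $s\sigma^2/4$ points. Suppose first that $u_j=h(1,y^{(j)})$, and consider two separate modifications of $w$.

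* Add $2h$ units to $A_{\rm hi}$, then delete $h$ from $A_{\rm lo}$. The translation is $(h,z)$ with $z\ge h(2\beta-\alpha)$.
* Add $2h$ units to $A_{\rm lo}$, then delete $h$ from $A_{\rm hi}$. The translation is $(h,z)$ with $z\le h(2\alpha-\beta)$.

If neither modification fails, (5) shows that $u_j$ lies on the segment between the two translations. Since $C$ is convex, on $E'_j$ at least one of the two results is $\bot$ or lies in $E_j$.

Apply Lemma 6 twice, first taking for $g$ the probability that the second operation produces this outcome. For each modification, the outcome has conditional probability at most
$$
e^2\Pr(E_j\mid\mathcal H_i)+2(e+1)e^{-\lambda}.
$$
This does not require $A_{\rm lo}$ and $A_{\rm hi}$ to be disjoint. Adding the two bounds gives (6). If $u_j$ has the opposite sign, exchange additions and deletions.

**Step 3: Counting.**

Let $R_i$ be the number of indices $j$ with $i<j<\tau$ for which $E'_j$ holds. Step 1 gives
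$$
R_i\le s\lambda+\sum_{j:\ \pi(j)\ge i}\mathbf 1\{\tau>\pi(j)\}\,\mathbf 1_{E'_j}.
$$
The event $\{\tau>\pi(j)\}$ belongs to $\mathcal H_{\pi(j)}$. Conditioning each term on $\mathcal H_{\pi(j)}$ and using (6), we get
$$
\mathbb E[R_i\mid\mathcal H_i]\le s\lambda+15qe^{-\lambda}+15\,\mathbb E\Big[\sum_{j:\ \pi(j)\ge i}\mathbf 1\{\tau>\pi(j)\}\,\mathbf 1_{E_j}\ \Big|\ \mathcal H_i\Big].
$$
A nonzero term in the last sum has $\pi(j)<\tau\le j$. By Step 1, applied at the realized value of $\tau$, there are at most $s\lambda+1$ such terms. Also $15qe^{-\lambda}\le1$. Hence
$$
\mathbb E[R_i\mid\mathcal H_i]\le16(s\lambda+1).
$$

Put $r=32(s\lambda+1)$. Markov's inequality gives $\Pr(R_i\ge r\mid\mathcal H_i)\le1/2$ for every $i$. Apply this at $i=0$ and at the stopping times when the count reaches $r,2r,\dots$. This is the usual restart argument behind Khas'minskii's lemma. It gives $\Pr(R_0\ge\lambda r)\le2^{-\lambda}$, and $\lambda r=O(\lambda^7)$. ∎

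### A.4 Proof of Theorem 1

**Coupling.** Suppose that $w$ is drawn in advance and that each reveal reads the true totals of the new cells. Given everything read so far, the weights in different cells are independent, and each cell holds a uniform multinomial sample with its known total.

This holds at the root. It is preserved by every cut that is chosen from past observations and independent randomness. Each new total therefore has exactly the binomial law used in Section 3. So we may analyze the algorithm as if it were reading a bootstrap sample $w$ drawn in advance.

**A good event.** For $W',z'\in\{0,\dots,NY\}^p$, consider the convex set
$$
\{z:\ \Phi(z)+\Phi(W'-z)\le\Phi(z')+\Phi(W'-z')\},
$$
and the convex set defined by the strict inequality. This family has at most $2(NY+1)^{2p}$ members and does not depend on $w$.

Apply Lemma 7 to every member of the family, every box, every feature, and every level of the dyadic partition of $(0,T]$. There are $(2NY)^{O(M+p)}$ combinations.

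Bootstrap weights are Poisson weights conditioned on having sum $N$, an event of probability at least $1/(e\sqrt N)$. Under the bootstrap, the total failure probability is therefore at most
$$
e\sqrt N\,(2NY)^{O(M+p)}\,\lambda2^{-\lambda}\le\delta/2.
$$
Assume from now on that all these conclusions hold, together with those of Lemma 5. They cover every box, however it is selected.

**Correctness.** Fix a node and a feature. Let $t^*$ be the smallest maximizer, and put $G^*=G(X(t^*))$. At every step, the current interval $J^*$ containing $t^*$ has $U(J^*)\ge G^*$.

So any selected interval $J$ has $U(J)\ge G^*$. If $J$ lies to the right of $t^*$, the tie rule gives $U(J)>G^*$. A selected single threshold has its true score as its bound, so it must be $t^*$.

**Number of reveals.** Fix a dyadic level. At most one interval at this level contains $t^*$.

Suppose that a refined interval lies to the right of $t^*$. One of its points in (1) then lies outside $C=\{G\le G^*\}$, and no interval exits this set. By Lemma 5(b), the interval is close for $C$.

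Suppose instead that it lies to the left of $t^*$. One of its points in (1) then lies outside $C'=\{G<G^*\}$, while $X(t)\in C'$ for all $1\le t<t^*$. So the interval is close for $C'$ and precedes the first exit.

Both $C$ and $C'$ belong to our family. Thus $O(\lambda^8)$ intervals are refined at each level, and $O(\lambda^9)$ in total.

**Time.** Computing the confidence bounds for all features takes time $\lambda^{O(M)}\sqrt n$.

The node and its ancestors reveal $O((D+1)\lambda^9)$ thresholds on each feature. These thresholds define a grid with at most $\lambda^{O(M)}(D+1)^M$ parts. The node has at most $K$ times that many cells, and at most $n$ cells since they are nonempty. Each reveal takes time $\lambda^{O(M)}$ per cell, as does passing the cells to the children. This proves (2). ∎

### A.5 Proof of Corollary 2

Grow the trees independently, each with error probability $\delta/B$. Abort any tree that exceeds the bounds of Theorem 1. With probability at least $1-\delta$, the output equals the coupled RF.

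A tree of depth at most $D$ has fewer than $2L$ nodes, and their sizes sum to at most $(D+1)N$. By Cauchy–Schwarz, the square roots of the sizes sum to at most $\sqrt{2L(D+1)N}$. The second term of (2) contributes $\tilde O(LK)$ per tree. In classification this is $\tilde O(L)$, and $L\le\sqrt{NL}$. ∎

## B Proofs of the Lower Bounds

Notation introduced in this appendix is local to it. We may assume that $\varepsilon<1/2$ and that $c$ is an integer.

### B.1 Proof of Theorem 3

Suppose that such an algorithm exists for all constants $M$ and $D$. Fix $k$, and set
$$
a=\lceil(k+15)/\varepsilon\rceil,\qquad b=3ca,\qquad g=b+1.
$$
Implicit constants below may depend on these parameters.

Take a $k$-CNF formula with $\nu$ variables and $\kappa\ge 1$ distinct clauses, so $\kappa=O(\nu^k)$. After padding, $a+b$ divides $\nu$. Put $V=2^{\nu/(a+b)}$, and assume that $\nu$ is large.

**Encoding the formula.** Split the variables into $b$ blocks of $\log_2V$ variables and one block of $a\log_2V$ variables. An assignment is then a pair $(\tau,z)$, with $\tau\in\{0,\dots,V-1\}^b$ and $z\in\{1,\dots,V^a\}$. Let $F(\tau,z)$ be the number of clauses it satisfies.

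For fixed $z$, the indicator that a given clause is satisfied depends on at most $k$ coordinates of $\tau$. Take backward differences in those coordinates, using the value zero at $-1$, and place the result on the vectors whose other coordinates are zero. This gives an integer function with at most $V^k$ nonzero values, each of magnitude at most $2^k$. Its sum over $r\le\tau$ is the indicator.

Summing over the clauses gives an integer function $\varphi$ with
$$
F(\tau,z)=\sum_{r\le\tau}\varphi(r,z),\qquad 2\sum_{r,z}|\varphi(r,z)|\le2\kappa(2V)^kV^a\le V^{a+k+1}. \tag{7}
$$

**The dataset.** We use labels $\pm1$ and $g$ base features. Put
$$
\rho=V^{a+k+3},\quad \mu=\rho V^2,\quad \gamma=\rho^2V^{10},\quad H=\rho^2V^{24},\quad A=\rho V^{14}.
$$
Let $\ell_j=V$ for $j\le b$, and let $\ell_g=2V^a+1$. There are four kinds of points.

* *Formula points.* For each $(r,z)$, place $\mu|\varphi(r,z)|$ points with label $\operatorname{sign}\varphi(r,z)$ at $(r,2z-1)$. Place equally many with the opposite label at $(r,2z)$. By (7), there are at most $\rho^2$ formula points.
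* *Selectors.* For each $j\le b$ and $1\le i<V$, place $\gamma$ points of each label at $ie_j$.
* *Anchors.* Place $H$ points of each label at the origin, and at $\ell_je_j$ for each $j\le g$.
* *Offset points.* Place $A$ further points with label $+1$ at the origin.

Thus $N=\Theta(H)=\Theta(V^{2(a+k+15)})$. Finally, use $g$ identical copies of each base feature. Then $M=g^2$ and $m=g$, and we set $D=g$.

Suppose that the formula has a satisfying assignment with first part $\tau$. We show that, with probability $\Omega(V^{-b})$, the thresholds on a tree's leftmost path encode a satisfying assignment. This follows from three events.

**Event 1: feature draws.** For each $j\le g$, the $j$-th node on the leftmost path draws exactly the copies of base feature $j$. This event has constant probability and is independent of $w$.

**Event 2: concentration.** In every box, for each label, the total weight of the $q$ points with that label differs from $q$ by at most $V\sqrt q$. By (3), this event fails with probability at most $V^{O(1)}e^{-V}$.

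**Event 3: the selectors favor $\tau$.** Let $R_j(t)$ be the sum of $w_iy_i$ over the selectors at $e_j,2e_j,\dots,te_j$. We require
$$
R_j(\tau_j)>R_j(t)+\mu\qquad\text{for all }j\le b\text{ and all }t\in\{0,\dots,V-1\}\setminus\{\tau_j\}. \tag{8}
$$

To bound its probability, first use Poisson weights. The $R_j$ are then independent walks with i.i.d. symmetric integer steps.

We use Sparre Andersen's theorem [8, §XII.8]. A walk with $V-1$ i.i.d. symmetric continuous steps attains its maximum at time $t$ with probability $u_tu_{V-1-t}$, where $u_i=4^{-i}\binom{2i}{i}$. This probability is at least $1/(4V)$.

Perturb each step of $R_j$ by an independent uniform variable on $(-1/(2V),1/(2V))$. A maximizer of the perturbed walk also maximizes $R_j$. So $\tau_j$ maximizes $R_j$ with probability at least $1/(4V)$.

For $t\ne\tau_j$, the difference $R_j(t)-R_j(\tau_j)$ has an independent $\mathrm{Poisson}(\gamma)$ summand. It therefore takes each value with probability at most $\gamma^{-1/2}$. The probability that some such difference has magnitude at most $\mu$ is at most
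$$
V(2\mu+1)\gamma^{-1/2}\le3V^{-2}.
$$
Hence (8) has probability at least $(5V)^{-b}$ under Poisson weights.

Now let $N_0=\Theta(\rho^2V^{11})$ be the number of selectors. For any configuration of selector weights with total $\xi$, the ratio of its bootstrap probability to its Poisson probability is
$$
\frac{\Pr(\mathrm{Poisson}(N-N_0)=N-\xi)}{\Pr(\mathrm{Poisson}(N)=N)}.
$$
We have $N_0=o(N)$ and $V\sqrt{N_0}=o(\sqrt N)$. By Stirling's formula, the ratio is $1+o(1)$ uniformly over $|\xi-N_0|\le V\sqrt{N_0}$. The remaining totals have Poisson probability at most $2e^{-V}$. So the three events hold together with probability $\Omega(V^{-b})$.

**The resulting splits.** Assume all three events. Suppose that the first $j-1$ thresholds on the path are $\tau_1,\dots,\tau_{j-1}$, and consider the $j$-th node.

For $0\le t<\ell_j$, let $n_t$ and $S_t$ be the sums of $w_i$ and of $w_iy_i$ over the node's points with $x_{ij}\le t$. Let $\bar n$ and $S$ be the corresponding sums over the whole node. The Gini gain at $t$ is proportional to
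$$
\frac{Z_t^2}{n_t(\bar n-n_t)},\qquad\text{where } Z_t=S_t-\frac{n_t}{\bar n}S.
$$

The anchors ensure that $n_t$ and $\bar n-n_t$ are both $\Theta(H)$. Only selectors and formula points have $0<x_{ij}\le t$, so $n_t-n_0=O(HV^{-13})$.

Apart from the offset points, the two labels are equally frequent in the node, and also in its part with $x_{ij}=0$. Event 2 therefore shows that $S$ and $S_0$ are both $A+O(V\sqrt H)=A(1+o(1))$. Hence $Z_0$ is positive and of order $A$.

Event 2 also gives
$$
S_t-S_0=O(\rho V)+\begin{cases}R_j(t),&j\le b,\\ \mu F(\tau,z),&j=g,\ t=2z-1,\\ 0,&j=g,\ t\text{ even}.\end{cases} \tag{9}
$$
For $j\le b$, this uses the fact that the formula points at each $r$ have balanced labels. In all cases $|S_t-S_0|=O(V\sqrt{\gamma V}+\mu\kappa)=o(A)$.

Since $AV^{-13}=\rho V$, we obtain $Z_t=Z_0+S_t-S_0+O(\rho V)>0$. It follows that
$$
Z_t\sqrt{\frac{n_0(\bar n-n_0)}{n_t(\bar n-n_t)}}=Z_t\big(1+O(V^{-13})\big)=Z_0+S_t-S_0+O(\rho V).
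$$
The chosen threshold maximizes the left side. So it maximizes the main term of (9) to within $O(\rho V)=o(\mu)$.

For $j\le b$, (8) forces this threshold to be $\tau_j$. For $j=g$, it must be $2z-1$ for some $z$ with $F(\tau,z)=\kappa$. Thus the path encodes a satisfying assignment.

**The reduction.** Choose $B=\Theta(V^b)$ large enough that RF contains such a path with probability at least $0.9$. Run the supposed algorithm, and test the assignment encoded by the leftmost path of each tree. A satisfiable formula is accepted with probability at least $0.9-1/3$, and an unsatisfiable formula is never accepted. Repetition gives bounded error.

By the choice of $a$, we have $N=O(V^{2a(1+\varepsilon)})=O(V^{3a})$. Hence $N^c=O(V^b)$ and $N^{1/2-\varepsilon}=O(V^{a(1-\varepsilon)})$. The total time, including construction of the dataset, is
$$
\operatorname{poly}(\nu)\,V^{a+b-\varepsilon a}=\operatorname{poly}(\nu)\,2^{(1-\varepsilon/(3c+1))\nu}.
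$$
The saving in the exponent does not depend on $k$, which contradicts SETH. ∎

### B.2 Proof of Theorem 4

For the upper bound, initialize a fresh root, isolate the requested box with at most $2M$ reveals, and run Algorithm 1. The good event of Section A.4 covers all boxes, so the same analysis applies.

For the lower bound, take $a=\lceil2(k+2)/\varepsilon\rceil$ and $b=3ca$. Use the formula points above with $\mu=1$. Add $H=V^{a+k+2}$ anchors of each label at the origin and at $\ell_ge_g$, and no other points. Then $N=O(V^{a(1+\varepsilon/2)})$.

For each $\tau$, query the box $\{x_j\le\tau_j\text{ for all }j\le b\}$ along feature $g$. All weights equal one, so $S=0$. Moreover, $Z_{2z-1}=F(\tau,z)$, and $Z_t=0$ for even $t$.

The denominator $n_t(\bar n-n_t)$ varies with $t$ by a factor of $1+O(1/V)$. The function $F$ takes integer values between $0$ and $\kappa=o(V)$. So if $\tau$ has a satisfying completion, the best threshold encodes one.

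Preprocessing and the $V^b$ queries take time $\operatorname{poly}(\nu)\,V^{a+b-\varepsilon a/2}$. This again contradicts SETH. ∎

## C Limitations

**Number of features.** Our bounds are exponential in $M$ and require preprocessing, whereas MABSplit is polynomial in $M$ and builds no index. For box queries, a polynomial dependence on $M$ is impossible under SETH, even with resampling.

To see this, take an instance of Orthogonal Vectors. Represent each vector in the first list by two points with opposite labels, separated by one extra feature. For a vector in the second list, query the box that requires zeros on its support, along the extra feature. If an orthogonal vector exists, there is a split of positive gain with constant probability. Otherwise the box is empty. So preprocessing time $N\operatorname{poly}(M,\log N)$ and query time $N^{1-\varepsilon}\operatorname{poly}(M)$ would give a truly subquadratic algorithm, which contradicts SETH [21].

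**Depth.** The bound (2) becomes linear for very deep nodes. As an alternative, the cells can be taken from a fixed $k$-d tree for each label, with totals drawn on demand. A box sum then visits $\lambda^{O(M)}N^{1-1/M}$ tree nodes per label [15]. This replaces the second term of (2) by $KN^{1-1/M}$ at every depth. For fully grown trees the output itself can have size $\Omega(N)$, so no sublinear bound per tree is possible.

**Regression targets.** Arbitrary real targets can be rounded to $O(\sqrt N)$ equally spaced values, which moves each by at most $N^{-1/2}$ times their range. A split at polylogarithmic depth then costs $\tilde O(\sqrt N)$. The guarantee applies to the forest for the rounded targets, which may differ from the forest for the original ones.

**Order of quantifiers.** In Theorem 3, $M$ must be allowed to depend on $c$. The bound (1) is determined by $(Q,f,J,X(l),W)$, so it can be tabulated in time $(2NY)^{O(M+p)}\lambda^{O(M)}$. With that much preprocessing, the $\sqrt n$ term disappears from (2). We do not determine the best exponent for each individual small value of $M$.
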